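# Learning about Many Parameters while Discarding the Noise

Claude

*Autonomous unpublished manuscript*

Vovk showed that the information about the Bernoulli parameter can be separated from the sample noise, and asked how much information can be extracted in larger models if almost all noise must be discarded. We answer this question for regular models whose parameter ranges over a box of dimension $d\le\infty$. Information is measured by the volume of a confidence region and noise by the overlap of the regions, with guarantees required at every parameter value. At a sufficiently high fixed confidence level, $\log m$ bits of noise yield exactly $\frac12\min(d,m-1)\log n+O(1)$ bits of information from $n$ observations. For a growing amount of noise we obtain two-sided bounds that are uniform in the dimension. For densities of smoothness $s$ they show that $b$ bits of noise yield on the order of $(nb)^{1/(2s+2)}$ bits, from a logarithmic threshold up to $b=n^{1/(2s+1)}$. We also characterize the models, compact in total variation, that can be learned uniformly with bounded noise at each point.

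## 1. MAIN RESULTS

A Bernoulli sample of size $n$ carries at most about $\frac12\log n$ bits of information about the parameter $\theta$, and everything else in it is noise. Vovk [22] constructed a computable estimator that keeps the information and discards the noise, each to within a constant number of bits. He doubted that this could be done in larger models and proposed [22, Section 3] to study the following question instead:

*How much can be learned about $\theta$ if almost no noise may be kept?*

We shall see that $b$ bits of noise allow us to learn about roughly $2^b$ parameters and no more, however large the sample is. We first describe the models, and then say how information and noise are measured.

Throughout, $\log$ is the binary logarithm and $|\cdot|$ is the Euclidean norm. As in [22], $=^+$ and $\le^+$ mean equality and inequality to within an additive term that stays bounded as $n$ varies. The sign $\asymp$ means equality to within bounded positive factors.

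Let $1\le d\le\infty$, and let $a_1\ge a_2\ge\cdots$ be $d$ positive numbers with $\sum a_j^2<\infty$. The parameter ranges over the compact *box*
$$\Theta=\prod_j[-a_j/2,\,a_j/2],$$
and $\operatorname{vol}$ denotes the uniform probability measure on it. A model $\{P_\theta\mid\theta\in\Theta\}$ is *regular*, with constant $L$, if two conditions hold. First,
$$\int\Bigl(\frac{dP_{\theta'}}{dP_\theta}\Bigr)^2dP_\theta\le e^{L|\theta-\theta'|^2}\qquad\text{for all }\theta,\theta'.\tag{1}$$
Second, for all $n$ and $j$ there is an estimator $\hat\theta_j$, based on $n$ independent observations, such that
$$\mathbf E_\theta(\hat\theta_j-\theta_j)^2\le L/n\qquad\text{for all }\theta.\tag{2}$$

Here are three examples.

- The *model of $d$ coins*, $d<\infty$. An observation consists of $d$ independent bits with means $\frac12+\theta_j$, and $a_j=\frac12$. We can take $L=6$ for every $d$.
- Independent Gaussian coordinates with means $\theta_j$ and variance 1. Here $L=1$ for every box.
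- The *densities of smoothness $s>0$*. These are the densities $1+\sum_j\theta_j\psi_j$ on $[0,1]$, where the $\psi_j$ are sufficiently smooth orthonormal periodic wavelets listed level by level. We take $a_j=a_1j^{-s-1/2}$, with $a_1$ so small that all the densities lie between $\frac12$ and $2$. The box is a Hölder–Zygmund ball in the wavelet norm, and $L=2$.

A *statistic* $T$ is a measurable function of the sample, and possibly of independent random bits, with values in a countable set. Fix $\delta\in(0,1)$. A *confidence rule* is a statistic together with a Borel region $C_t\subseteq\Theta$ for each value $t$, such that
$$P_\theta^n\{\theta\in C_T\}\ge1-\delta\qquad\text{for every }\theta\in\Theta.$$
We say that the rule

- *extracts $I$ bits of information* if $\operatorname{vol}C_t\le2^{-I}$ for all $t$;
- *keeps at most $b$ bits of noise* if each $\theta$ belongs to $C_t$ for at most $2^b$ values of $t$.

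Outside an event of probability $\delta$, then, someone who knows $T$ saves $I$ bits in describing $\theta$, and someone who knows $\theta$ needs only $b$ bits to describe $T$. Vovk left his question informal, and this formalization is ours. Section 2 relates it to prefix complexity.

Let $\mathcal I_n(b)$ be the supremum of the amounts of information extracted from $n$ observations by rules that keep at most $b$ bits of noise. The first theorem deals with bounded noise.

**THEOREM 1.** *Let the model be regular, of dimension $d\le\infty$. Let $m\ge1$ be an integer and let $0<\delta<1/(m+1)$. Then*
$$\mathcal I_n(\log m)=^+\frac{\min(d,\,m-1)}2\,\log n .$$
*The additive constant depends on the model, $m$, and $\delta$. The value is attained by a deterministic statistic.*

Thus the price of all the information is $\log(d+1)$ bits of noise. With less, the optimal course is to estimate $m-1$ coordinates and ignore the others. No nonlinear or data-dependent choice of what to report gains more than a constant. For larger $\delta$, the proof gives the upper bound with $\lfloor m/(1-\delta)\rfloor$ in place of $m$.

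When the noise may grow, a second effect appears. If $k$ coordinates share $b$ bits of noise, each can be reported only with accuracy about $\sqrt{k/(nb)}$, instead of $n^{-1/2}$. Accordingly we put
$$W_n(\kappa,b):=\max_{0\le k\le\min(\kappa,d)}\ \sum_{j=1}^k\log\frac{a_j}{\sqrt{k/(nb)}},$$
where $k$ is an integer and the empty sum is 0. The next theorem says that these two effects are the only ones.

**THEOREM 2.** *Let $\delta,\varepsilon\in(0,1)$. There are positive constants $c$ and $C$, depending only on $L$, $\delta$, and $\varepsilon$, such that for every regular model with constant $L$, all $n\ge1$, and all $b\ge C$,*
$$W_n\bigl(2^{(1-\varepsilon)b},\,cb\bigr)-b\ \le\ \mathcal I_n(b)\ \le\ W_n\bigl(Cb\,2^b,\,Cb\bigr)+Cb.\tag{3}$$

The constants depend neither on the dimension nor on the sides of the box. We record two special cases, with $\delta$ fixed.

**COROLLARY 1.** *Fix $\gamma>1$. In the model of $d$ coins, with $d$ sufficiently large, we have uniformly over $\gamma\log d\le b\le d$ and $nb\ge d$*
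$$\mathcal I_n(b)=\frac d2\log n-\frac d2\log\frac db+O(d).$$

**COROLLARY 2.** *For the densities of smoothness $s$, as $n\to\infty$:*

(a) *if $0<\gamma\le1/(2s+2)$, then $\mathcal I_n(\gamma\log n)=n^{\gamma+o(1)}$;*

(b) *if $\gamma>1/(2s+2)$, then $\mathcal I_n(b)\asymp(nb)^{1/(2s+2)}$ uniformly over $\gamma\log n\le b\le n^{1/(2s+1)}$;*

(c) *with no restriction on the noise, $\mathcal I_n(\infty)\asymp n^{1/(2s+1)}$.*

In this model Vovk's doubt is justified. Bounded noise yields only $O(\log n)$ of the available $n^{1/(2s+1)}$ bits. The yield then grows exponentially in $b$ until $b$ is about $(\log n)/(2s+2)$, and afterwards only as a small power of $b$.

## 2. CONNECTIONS WITH VOVK'S AND RISSANEN'S THEORIES

Let $K$ denote prefix complexity, and let $\theta_n$ be $\theta$ rounded to the net $n^{-1/2}\mathbb Z^d$. For one coin with bias bounded away from 0 and 1, Theorem 3 of [22] identifies the useful information in the sample with the complexity of $\theta_n$. It is therefore natural to regard $K(\theta_n\mid T)$ as the information that $T$ has lost. Likewise $K(T\mid\theta)$, with $\theta$ supplied as an oracle, is the noise that $T$ has kept. Both are bounded in probability for Vovk's estimator.

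In the next statement $n$, $d$, and a rational $\delta\in(0,1)$ are known in advance and are omitted from the conditions.

**COROLLARY 3.** *Consider the model of $d$ coins.*

(a) *There is a computable statistic $T$ such that for all $n$ and $\theta$, with probability at least $1-\delta$,*
$$K(T\mid\theta)\le\log(d+1)+c\qquad\text{and}\qquad K(\theta_n\mid T)\le C.$$
*Here $c$ is an absolute constant and $C=C(d,\delta)$.*

(b) *For every $b\ge0$, every $n$, and every statistic $T$, computable or not, there is a $\theta$ such that with probability greater than $1-\delta$,*
$$K(T\mid\theta)>b\qquad\text{or}\qquad K(\theta_n\mid T)\ge\frac{d+1-2^b/\delta}2\log n-C,$$
*where $C=C(d,\delta,b)$.*

So a statistic whose noise falls short of $\log d$ by a large constant loses, at some $\theta$, almost all of the $\frac d2\log n$ bits.

Earlier extensions concern other quantities. Vovk [21] treats two one-parameter Gaussian families. Vereshchagin and Vitányi [20] study optimal two-part descriptions of individual data, with logarithmic precision. Hayashi and Tan [13] show that the least total length of an approximately sufficient statistic is about $\frac d2\log n$. Our question is how much of such a description must be noise.

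Vovk also mentions, as lying beyond his results, parameters of variable dimension, which are central to Rissanen's theory [19]. These turn out to mark the exact limit of learning with bounded noise.

Let $\mathcal P$ be any nonempty set of distributions that is compact in total variation. No regularity is assumed. Call a sequence of confidence rules, one for each $n$, *uniformly consistent* if their error probabilities $\delta_n$ tend to 0 and so do the largest diameters of their regions $C_{n,t}\subseteq\mathcal P$. The *noise at $P$* is
$$b(P):=\log\,\sup_n\#\{t\mid P\in C_{n,t}\}.$$
Recall that the *covering dimension* of a compact metric space is the least $k$ for which it has arbitrarily fine finite open covers with no point in more than $k+1$ sets.

**THEOREM 3.** (a) *The least value of $\sup_Pb(P)$ over uniformly consistent sequences is $\log(\dim\mathcal P+1)$.*

(b) *A uniformly consistent sequence with $b(P)<\infty$ for every $P$ exists if and only if $\mathcal P$ is a countable union of closed sets of finite covering dimension.*

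The rules in this theorem are not required to be computable.

## 3. CONNECTIONS WITH THE THEORY OF REPLICABLE ESTIMATION

We now discuss informally where the two effects come from and what was known about them.

If every coordinate of an estimate is truncated separately, a parameter near a corner of the net produces $2^d$ likely outputs. The closest earlier result, due to Dixon, Pavan, Vander Woude, and Vinodchandran [6], is that $d+1$ likely outputs are necessary and sufficient for estimating all of $d$ coins. Chase, Moran, and Yehudayoff [4] found similar topological obstructions in classification. Blondal et al. [2] characterized the optimal number of outputs for finite concept classes by a covering dimension. The threshold $m=d+1$ in Theorem 1 is therefore known, and Theorem 3(a) is the natural counterpart of these results.

Those arguments show that below the threshold some region has large *diameter*. This does not limit the information extracted, since a region of large diameter can have arbitrarily small volume. We must show that some region is as large as an $n^{-1/2}$-neighborhood of a subspace of codimension $m-1$.

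Statements of this kind are called waist inequalities. Karasev [15] and Matdinov [18] proved one for colorings of a finite-dimensional cubical grid. Our Lemma 1 applies to arbitrary Borel labelings, also in infinite dimension. Its proof adapts Gromov's filling argument [12] (see also [7]) to random simplices. Theorem 2 needs constants that do not depend on the diameter of the box, and there we use Gromov's Gaussian waist theorem [11, 17].

The second effect is isoperimetric. If the regions are too small, a typical parameter value is statistically close to too many of them. A connection between isoperimetry and replicable estimation, with shared random bits that are free of charge, was established by Hopkins et al. [14]. Our construction combines the random coverings of Erdős and Rogers [10] with the idea behind the rounding scheme of Kindler et al. [16]: in high dimension a random displacement is nearly orthogonal to any fixed error. Lemma 3 is a variant for boxes of Efroimovich's inequality [9].

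The information bottleneck [5] studies a related tradeoff on the average over a prior, where there is no cutoff at $2^b$ coordinates. The exponent $2s+2$ also occurs in estimation under communication constraints [1].

Our results have two limitations. First, the cutoff depends on asking for a guarantee at every $\theta$, as the theorems of [22] do. In finite dimension, a single net whose mesh is a large multiple of $n^{-1/2}$ has disjoint cells and works for most $\theta$. Second, Theorem 2 does not determine the best constants $c$ and $C$, or the exact cutoff between $2^{(1-\varepsilon)b}$ and $Cb2^b$.

## 4. PROOFS

### 4.1. *Preliminaries*

For a statistic $T$, write $p_t(\theta):=P_\theta^n\{T=t\}$. Condition (1) holds for $P_\theta^n$ with $Ln$ in place of $L$, and it bounds the Kullback–Leibler divergence by $Ln|\theta-\theta'|^2$. Pinsker's inequality and the Cauchy–Schwarz inequality give, respectively,
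$$|p_t(\theta)-p_t(\theta')|\le\sqrt{Ln}\,|\theta-\theta'|,\tag{4}$$
$$p_t(\theta)\ge p_t(\theta')^2\,e^{-Ln|\theta-\theta'|^2}.\tag{5}$$
By (4) and compactness, only finitely many of the functions $p_t$ reach any given positive level.

The upper bounds in Theorems 1 and 2 use only the following property of the statistic and its regions:
$$\operatorname{vol}C_t\le2^{-I}\ \text{ for all }t,\qquad\text{and every }\theta\text{ lies in some }C_t\text{ with }p_t(\theta)\ge\alpha.\tag{6}$$
A rule that extracts $I$ bits and keeps at most $b$ bits of noise satisfies (6) with $\alpha=(1-\delta)2^{-b}$.

Given (6), call the first suitable $t$ the *label* of $\theta$, and let $A_t$ be the set of points with label $t$. The nonempty sets $A_t$ form a finite Borel partition of $\Theta$. We have $\operatorname{vol}A_t\le2^{-I}$, and $p_t\ge\alpha$ on $A_t$.

We need three lemmas about boxes. Let $D:=(\sum a_j^2)^{1/2}$.

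**LEMMA 1.** *Let $\{A_t\}$ be a finite Borel partition of $\Theta$ such that every set of diameter at most $r$ meets at most $m$ parts. Put $N:=\lceil(m+1)^2D/r\rceil$. Then for some $t$,*
$$\operatorname{vol}A_t\ge\frac1{2\,m!\,N^{m-1}}.$$

*Proof.* We construct random simplices in $\Theta$, count their labeled pieces modulo 2, and show that some label must occur often.

*Random simplices.* Let $0\le j\le m$, and let $\Delta^j$ be the set of probability vectors $y=(y_0,\dots,y_j)$. For $\omega_0,\dots,\omega_j\in[0,1]$ put
$$\varphi(\omega,y):=\Pr\Bigl\{\sum_iy_i(U_i-\omega_i)\le0\Bigr\},$$
where the $U_i$ are independent and uniform on $[0,1]$. This is the continuous distribution function of $\sum y_iU_i$, evaluated at $\sum y_i\omega_i$. It is therefore uniformly distributed when the $\omega_i$ are independent and uniform.

The sum inside the braces has density at most $1/\max y_i\le m+1$. It changes by at most $\|y-y'\|_1$ when $y$ is replaced by $y'$. Hence
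$$|\varphi(\omega,y)-\varphi(\omega,y')|\le(m+1)\|y-y'\|_1.$$

Now let $\omega_0,\dots,\omega_j$ be points of $\Omega:=[0,1]^d$, which carries the uniform measure. Apply $\varphi$ in each coordinate and map $\Omega$ affinely onto $\Theta$. The resulting point $\theta(\omega,y)$ has three properties:

(i) for fixed $y$ and random $\omega\in\Omega^{j+1}$, its distribution is $\operatorname{vol}$;

(ii) if $y_i=0$, it does not change when $y_i$ and $\omega_i$ are deleted;

(iii) $|\theta(\omega,y)-\theta(\omega,y')|\le(m+1)D\|y-y'\|_1$.

Cut $\Delta^j$ by the hyperplanes on which a sum of consecutive coordinates equals a multiple of $1/N$. This is the edgewise subdivision [8]. It triangulates $\Delta^j$ into $N^j$ *small simplices* and induces the edgewise subdivision on every face.

Give each vertex $y$ of the subdivision the label $t$ for which $\theta(\omega,y)\in A_t$. Within a small simplex, $\|y-y'\|_1\le(m+1)/N$. By (iii) and the choice of $N$, its vertices carry at most $m$ different labels.

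*Counting modulo 2.* A *$j$-cochain* is a Borel function $c:\Omega^{j+1}\to\mathbb Z/2\mathbb Z$. Let $\|c\|$ be the probability that $c=1$. Let $\partial c(\omega_0,\dots,\omega_{j+1})$ be the sum of the $j+2$ values of $c$ obtained by omitting one argument.

Suppose $\partial c=0$. If $j=0$, then $c$ is constant. If $j\ge1$, then $u:=c(\omega_*,\cdot)$ satisfies $\partial u=c$ for every $\omega_*\in\Omega$. By Fubini's theorem we can choose $\omega_*$ so that
$$\partial u=c,\qquad\|u\|\le\|c\|.\tag{7}$$

For a set $\sigma$ of $j+1$ labels, let $c_\sigma(\omega)$ be the parity of the number of small simplices in $\Delta^j$ whose set of labels is $\sigma$. Then $c_\sigma=0$ when $\#\sigma=m+1$. For $\#\sigma\le m$ we have
$$\partial c_\sigma=\sum_{t\notin\sigma}c_{\sigma\cup\{t\}}.\tag{8}$$
To see this, count as in Sperner's lemma the pairs consisting of a small simplex of $\Delta^{j+1}$ and a facet of it labeled $\sigma$. Interior facets are counted twice and boundary facets once, so by (ii) the parity of the count is the left-hand side. A small simplex with such a facet has exactly one of them if its remaining vertex carries a label outside $\sigma$, and exactly two otherwise. This gives the right-hand side.

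*Filling.* Put $u_\tau:=0$ when $\#\tau=m+1$. For $\#\sigma=m,m-1,\dots,1$ in turn, define
$$z_\sigma:=c_\sigma+\sum_{t\notin\sigma}u_{\sigma\cup\{t\}},$$
and, if $\#\sigma\ge2$, use (7) to choose $u_\sigma$ with $\partial u_\sigma=z_\sigma$ and $\|u_\sigma\|\le\|z_\sigma\|$.

This requires $\partial z_\sigma=0$. For $\#\sigma=m$ it follows directly from (8). For smaller $\sigma$,
$$\partial z_\sigma=\sum_{t\notin\sigma}\bigl(c_{\sigma\cup\{t\}}+z_{\sigma\cup\{t\}}\bigr)=\sum_{t\notin\sigma}\ \sum_{t'\notin\sigma\cup\{t\}}u_{\sigma\cup\{t,t'\}}=0,$$
since every term occurs twice.

In particular, each $z_{\{t\}}$ is constant. Every $u_{\{t,t'\}}$ occurs twice in their sum, so $\sum_tz_{\{t\}}=\sum_tc_{\{t\}}=1$. Hence $z_{\{t\}}\equiv1$ for some $t$. For this $t$, unfolding the definitions gives
$$1=\|z_{\{t\}}\|\le\sum_{j=0}^{m-1}j!\sum_{\sigma\ni t,\ \#\sigma=j+1}\|c_\sigma\|.$$
The inner sum is at most the expected number of small simplices of $\Delta^j$ having a vertex labeled $t$. By (i), this is at most $(j+1)N^j\operatorname{vol}A_t$. It remains to note that $\sum_{j<m}(j+1)!\,N^j\le2\,m!\,N^{m-1}$. ∎

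**LEMMA 2.** *For every continuous $F:\Theta\to\mathbb R^q$ and every $r>0$, the closed $r$-neighborhood of some fiber of $F$ has volume at least*
$$w:=\bigl(2+4a_1\sqrt q/r\bigr)^{-q}.$$

*Proof.* Gromov's theorem ([11]; see [17] for a detailed proof) states the following. If $M\ge q$, every continuous map $\mathbb R^M\to\mathbb R^q$ has a fiber whose $\rho$-neighborhood, for every $\rho>0$, has standard Gaussian measure at least that of the centered ball of radius $\rho$ in $\mathbb R^q$.

Take $\rho:=r/(2a_1)$. The ball contains a cube with half-side $\rho/\sqrt q$, so its measure is at least $\bigl(\frac12\min(1,\rho/\sqrt q)\bigr)^q\ge w$.

Choose $M\ge q$ with $\sum_{j>M}a_j^2\le r^2/4$. Let $\Phi$ be the normal distribution function. Define $\Psi:\mathbb R^M\to\Theta$ by $\Psi_j(z):=a_j(\Phi(z_j)-\frac12)$ for $j\le\min(d,M)$, the other coordinates being 0. This map is $a_1$-Lipschitz. For Gaussian $z$, filling the other coordinates uniformly moves $\Psi(z)$ by at most $r/2$ and gives a point with distribution $\operatorname{vol}$. Now apply Gromov's theorem to $F\circ\Psi$. ∎

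**LEMMA 3.** *Let $g$ be a Lipschitz function on $\Theta$ with $\int g^2=1$, and put $e_j:=\int(\partial g/\partial\theta_j)^2$, the integrals being with respect to $\operatorname{vol}$. Then*
$$\ln\frac1{\operatorname{vol}\{g\ne0\}}\le\int g^2\ln g^2\le\frac12\sum_j\ln(1+6a_j^2e_j).$$

*Proof.* The first inequality is Jensen's. For the second, begin with $d=1$. The density $f=g^2$ has oscillation $x\le a_1\int|f'|\le2a_1\sqrt{e_1}$. Its maximum is at most $1+x$ and its variance is at most $x^2/4$. Considering $x\ge4$ and $x\le4$ separately, we get
$$\int f^2\le\min(1+x,\ 1+x^2/4)\le(1+3x^2/2)^{1/2}.$$
Since $\int f\ln f\le\ln\int f^2$, the case $d=1$ follows.

In general we use the subadditivity of entropy [3, Chapter 4]. It says that, for a product measure, $\operatorname{Ent}f:=\int f\ln f-\int f\,\ln\int f$ is at most the sum over $j$ of the average entropies of $f$ as a function of $\theta_j$ alone. For bounded $f$ this extends to countable products by martingale convergence.

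Apply the one-dimensional bound to the normalized restrictions of $g$ to the lines in direction $j$. By concavity of the logarithm, the $j$th average is at most $\frac12\ln(1+6a_j^2e_j)$. ∎

### 4.2. *Proof of Theorem 1*

*Upper bound.* We show that (6), with any fixed $\alpha>1/(m+1)$, implies
$$I\le^+\frac{\min(d,m-1)}2\log n.\tag{9}$$
This suffices, since $(1-\delta)/m>1/(m+1)$.

Put $r:=\bigl(\alpha-\frac1{m+1}\bigr)/(2\sqrt{Ln})$. Take a set of diameter at most $r$ and a point $\theta$ in it. By (4), every label $t$ occurring in the set has $p_t(\theta)>1/(m+1)$. So at most $m$ labels occur. Lemma 1 applies with $N=O(\sqrt n)$ and gives
$$I\le(m-1)\log N+\log(2\,m!)\le^+\frac{m-1}2\log n.$$

If $d<\infty$, then $\Theta$ contains a set of diameter at most $r$ whose volume is of order $n^{-d/2}$. It meets at most $m$ of the sets $A_t$, so $I\le^+\frac d2\log n$ as well.

*Lower bound.* We use the classical covering by shifted grids. Let $k:=\min(d,m-1)$. The case $k=0$ is trivial. Otherwise take $h$ between $2\sqrt{kL/(\delta n)}$ and twice this number. For $i=0,\dots,k$, grid $i$ divides $\mathbb R^k$ into open cubes by the walls
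$$y_j\in h\bigl(i+(k+1)\mathbb Z\bigr),\qquad j=1,\dots,k.$$

A real number is at distance less than $h/2$ from at most one multiple of $h$. Since there are $k$ coordinates and $k+1$ grids, the point $(\hat\theta_1,\dots,\hat\theta_k)$ is at distance at least $h/2$ from all the walls of some grid. Let $T$ name the first such grid and the cube of it that contains this point. The region $C_T$ consists of the parameters whose first $k$ coordinates lie in that cube.

By (2) and Chebyshev's inequality, $\theta\notin C_T$ with probability at most $4kL/(nh^2)\le\delta$. Each $\theta$ lies in at most one cube of each grid, and so in at most $m$ regions. Finally,
$$\operatorname{vol}C_T\le\prod_{j\le k}\frac{(k+1)h}{a_j}=O(n^{-k/2}).\qquad∎$$

*Proof of Corollary 3.* For (a), use the statistic just constructed, with $k=d$, the empirical estimates $\hat\theta_j$, and a rational $h$ computed from $n,d,\delta$. Suppose $\theta\in C_T$. The number of the grid takes $\lceil\log(d+1)\rceil$ bits, and the oracle for $\theta$ then identifies the open cube. Conversely, the cube leaves only a bounded number of possibilities for $\theta_n$.

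For (b), suppose that for every $\theta$ the event
$$K(T\mid\theta)\le b,\qquad K(\theta_n\mid T)<\ell$$
has probability at least $\delta$. Put $C_t:=\{\theta\mid K(\theta_n\mid t)<\ell\}$. By Kraft's inequality, $\operatorname{vol}C_t\le2^{\ell+d}n^{-d/2}$, and at most $2^b$ values $t$ have $K(t\mid\theta)\le b$. Hence (6) holds with $\alpha=\delta2^{-b}$ and $I=\frac d2\log n-\ell-d$. Applying (9) with $m:=\lfloor2^b/\delta\rfloor$ gives $\ell\ge\frac12(d+1-m)\log n-C$, and (b) follows on enlarging $C$. ∎

### 4.3. *Proof of Theorem 2*

*Upper bound.* Assume (6) with $\alpha\le\frac12$, and put
$$\beta:=\ln(1/\alpha),\qquad J:=96Ln\beta.$$
We write $\ln^+$ and $\log^+$ for the positive parts of the logarithms, and set $a_j:=0$ for $j>d$. We prove one bound for each of the two effects and then combine them.

*Step 1.* We claim that for every $k\ge1$,
$$I\ln2\le3\beta+\frac k2+\frac12\sum_j\ln^+\frac{a_j^2J}k.\tag{10}$$

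Let $r:=\sqrt{\beta/(Ln)}$, and let $B_t$ be the open $r$-neighborhood of $A_t$. By (5), $p_t\ge\alpha^3$ on $B_t$. Hence
$$\sum_t\operatorname{vol}B_t\le\alpha^{-3}=\alpha^{-3}\sum_t\operatorname{vol}A_t.$$
Fix a $t$ with $\operatorname{vol}A_t>0$ and $\operatorname{vol}B_t\le\alpha^{-3}\operatorname{vol}A_t$, and put
$$g(\theta):=\max\bigl(0,\ e^{-2\beta\operatorname{dist}(\theta,A_t)/r}-\alpha^2\bigr).$$
This function vanishes outside $B_t$, and
$$\int g^2\ge\tfrac12\operatorname{vol}A_t\ge\alpha^4\operatorname{vol}B_t.$$

Almost everywhere, the gradient of $g$ vanishes outside $B_t$ and has length at most $(2\beta/r)(g+\alpha^2)$ inside it. (For $d=\infty$, apply Rademacher's theorem to finitely many coordinates at a time.) Therefore
$$\int|\nabla g|^2\le\frac{8\beta^2}{r^2}\Bigl(\int g^2+\alpha^4\operatorname{vol}B_t\Bigr)\le16Ln\beta\int g^2.$$
Normalize $g$ and apply Lemma 3. Since $\operatorname{vol}B_t\le\alpha^{-3}2^{-I}$, we obtain
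$$I\ln2-3\beta\le\frac12\sum_j\ln(1+a_j^2x_j)$$
for some $x_j\ge0$ with $\sum x_j\le J$. Now (10) follows from
$$1+a_j^2x_j\le\max(1,\ a_j^2J/k)\,(1+kx_j/J).$$

*Step 2.* We claim that, for an absolute constant $C_0$ and every positive integer $\kappa\le d$,
$$I\le\sum_{j\le\kappa}\log\frac{a_j}{a_\kappa}+\frac{C_0}\alpha\Bigl(\beta+\log^+\bigl(a_\kappa\sqrt{Ln}\bigr)\Bigr).\tag{11}$$
It suffices to treat $\kappa=1$. The general case follows by restricting the model to the box with sides $\min(a_j,a_\kappa)$, which multiplies volumes by at most $\prod_{j\le\kappa}(a_j/a_\kappa)$.

Let now $r:=\alpha/(4\sqrt{Ln})$ and $q:=\lceil4/\alpha\rceil$, and let $w$ be as in Lemma 2. Call $t$ *light* if $\int p_t<\alpha w/4$, and *heavy* otherwise. There are at most $4/(\alpha w)$ heavy values.

Choose vectors $v_t\in\mathbb R^q$ so that any $q$ or fewer of them are linearly independent, and put
$$G_t:=\max(0,\ p_t-\alpha/2),\qquad F:=\sum_{t\text{ light}}G_tv_t.$$
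The sum is finite, so $F$ is continuous. At each point fewer than $2/\alpha$ of the $G_t$ are nonzero. Hence, on any fiber of $F$, every $G_t$ with light $t$ is constant.

Let $Z$ be the fiber given by Lemma 2, and let $Z'$ be its closed $r$-neighborhood. If $G_t>0$ on $Z$ for a light $t$, then $p_t\ge\alpha/4$ on $Z'$ by (4). This gives $\int p_t\ge\alpha w/4$, which is impossible. So every light $t$ has $p_t\le\alpha/2$ on $Z$, and therefore $p_t<\alpha$ on $Z'$.

Thus all points of $Z'$ have heavy labels, and
$$w\le\operatorname{vol}Z'\le\frac4{\alpha w}\,2^{-I}.$$
Consequently
$$I\le\log\frac4\alpha+2q\log\Bigl(2+\frac{16a_1\sqrt{qLn}}\alpha\Bigr),$$
which gives (11) for $\kappa=1$.

*Step 3.* Let $\kappa:=\lceil C_1\beta/\alpha\rceil$, where the absolute constant $C_1$ is so large that
$$\kappa\ge\frac{C_0}\alpha(\beta+\log\kappa+1).\tag{12}$$
Let $k$ be the least positive integer with $a_{k+1}^2J\le k$. Then $k\le d$, and the terms with $j>k$ in (10) vanish.

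Suppose first that $k\le\kappa$. If $k\ge2$, then $a_k^2J>k-1\ge k/2$, and (10) gives
$$I\ln2\le3\beta+\frac12\sum_{j\le k}\ln\frac{2e\,a_j^2J}k.$$
If $k=1$, it gives $I\ln2\le3\beta+\frac12+\frac12\ln^+(a_1^2J)$. In both cases,
$$I\le W_n(\kappa,\,2eJ/n)+5\beta+1.\tag{13}$$

Suppose now that $k>\kappa$. Then $a_\kappa^2J>\kappa$, so $v:=\log\bigl(2a_\kappa\sqrt{J/\kappa}\bigr)>1$. Since $J\ge Ln$, we have $\log^+(a_\kappa\sqrt{Ln})\le v+\log\kappa$. By (12), the last term of (11) is at most $\kappa v$. Hence
$$I\le\sum_{j\le\kappa}\log\bigl(2a_j\sqrt{J/\kappa}\bigr),$$
and (13) holds again.

The function $W_n$ is nondecreasing in both arguments. Substituting $\alpha=(1-\delta)2^{-b}$ in (13) therefore proves the upper bound in (3).

*Lower bound.* We write $C_\delta$ for constants depending only on $\delta$, and put $c_0:=\delta/(4\pi eL)$. For every positive integer $k\le d$ and every $\eta\ge1$ we shall construct a rule with
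$$\text{noise}\le\log(k\log2k)+6\eta+C_\delta,\tag{14}$$
$$\text{information}\ge\sum_{j\le k}\log\bigl(a_j\sqrt{c_0n\eta/k}\bigr)-7\eta-C_\delta.\tag{15}$$
This suffices. Take $\eta:=\varepsilon b/12$ and any $k\le\min(d,2^{(1-\varepsilon)b})$. For large $b$, both the right-hand side of (14) and $7\eta+C_\delta$ are at most $b$. The case $k=0$ is covered by the rule whose only region is $\Theta$.

We may assume $\eta\le k$, provided we prove (15) with $6\eta$ in place of $7\eta$. Indeed, replacing a larger $\eta$ by $k$ lowers the sum in (15) by $\frac k2\log(\eta/k)\le\eta$.

Only the first $k$ coordinates of $\theta$ and $\hat\theta$ will be used, and we measure them in the unit
$$u:=k\sqrt{2L/(\delta n\eta)}.$$
By (2) and Markov's inequality, $|\hat\theta-\theta|\le\sqrt{\eta/k}$ in this unit with probability at least $1-\delta/2$. Let $[y]$ denote $y$ rounded to the net $\Gamma:=k^{-2}\mathbb Z^k$. Rounding moves a point by at most $1/(2k)$, so on the same event
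$$\bigl|[\hat\theta]-[\theta]\bigr|\le\rho:=2\sqrt{\eta/k}\le2.\tag{16}$$

Put $R:=1+4(\eta+1/\delta)/k$, so that $R\le5+4/\delta$. Let $U$ be uniform in the unit ball, and let $|v|\le\rho$. Since $\mathbf E\langle U,v\rangle^2\le\rho^2/k$, with probability at least $1-\delta/8$ we have $\langle U,v\rangle\le\rho\sqrt{8/(k\delta)}$. In that case
$$|U+v|\le1+\frac{\rho^2}2+\rho\sqrt{\frac8{k\delta}}=1+\frac{2\eta+2\sqrt{8\eta/\delta}}k\le R.$$
So, whenever $|y-y'|\le\rho$, at most a fraction $\delta/8$ of the ball $B(y,1)$ lies outside $B(y',R)$.

We now replace volume by a discrete set of points. Let $S:=\lceil11+8/\delta\rceil$, so that $S>2R$. Take a Poisson process on the torus $\mathbb R^k/S\mathbb Z^k$ with a mean of $\mu$ points in a unit ball, and let $\Lambda\subset\mathbb R^k$ be its periodic extension. For all $y,y'\in\Gamma$ with $|y-y'|\le\rho$ we require that

- $B(y,1)$ contain at least $\mu/2$ points of $\Lambda$;
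- $B(y,1)\setminus B(y',R)$ contain at most $\delta\mu/4$ points;
- $B(y',R)$ contain at most $2\mu R^k$ points.

By the Chernoff bounds for the Poisson distribution, each requirement fails with probability at most $e^{-\delta\mu/24}$. Up to periodicity there are at most $3(Sk^2)^k(5k^2)^k$ requirements. Hence for $\mu=C_\delta k\log2k$ some $\Lambda$ meets them all. Fix such a $\Lambda$.

Let $T$ be a uniformly random point of $\Lambda\cap B([\hat\theta],1)$, and for $t\in\Lambda$ put
$$C_t:=\bigl\{\theta\ \big|\ |[\theta]-t|\le R\bigr\}.$$
When (16) holds, the first two requirements show that $\theta\notin C_T$ with conditional probability at most $\delta/2$. So this is a confidence rule.

By the third requirement, each $\theta$ lies in at most $2\mu R^k\le2\mu e^{4\eta+4/\delta}$ regions. This gives (14).

The first $k$ coordinates of a point of $C_t$ lie in $B(t,R+1/k)$, and the unit ball has Lebesgue measure at most $(2\pi e/k)^{k/2}$. Returning to the original unit, we find
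$$\operatorname{vol}C_t\le e^{4\eta+4/\delta+1}\prod_{j\le k}\frac{u\sqrt{2\pi e/k}}{a_j}=e^{4\eta+4/\delta+1}\prod_{j\le k}\frac1{a_j\sqrt{c_0n\eta/k}}.$$
This gives (15) with $6\eta$ in place of $7\eta$. ∎

*Proof of Corollary 1.* Take $\varepsilon:=1-1/\gamma$, so that $k=d$ is admissible on the left of (3). On the right we may assume $C\ge4e$. Then $\frac k2\log(Cnb/4k)$ increases for $k\le d\le nb$, so the maximum is at most its value at $k=d$. Since $b\le d$, both bounds are $\frac d2\log(nb/d)+O(d)$. ∎

*Proof of Corollary 2.* By Stirling's formula,
$$\sum_{j\le k}\log\bigl(a_j\sqrt{nb/k}\bigr)=\frac k2\log\frac{nb}{k^{2s+2}}+O(k).\tag{17}$$

For (a), the right-hand side of (3) is at most $n^{\gamma+o(1)}$. On the left take $k=\lfloor n^{(1-\varepsilon)\gamma}\rfloor$, with $\varepsilon$ arbitrarily small.

For (b), the maximum of (17) over all $k$ is of order $(nb)^{1/(2s+2)}$, and this order is attained when $k$ is a small constant multiple of $(nb)^{1/(2s+2)}$. Such a $k$ is admissible on the left of (3) if $(1-\varepsilon)\gamma>1/(2s+2)$. The term $Cb$ is harmless because $b\le(nb)^{1/(2s+2)}$. The term $-b$ is harmless when $b$ is at most a small constant multiple of $n^{1/(2s+1)}$, and the remaining values of $b$ are covered by the monotonicity of $\mathcal I_n$.

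The lower bound in (c) follows from (b). For the upper bound we use the standard covering argument [23]. Let $k:=\lceil n^{1/(2s+1)}\rceil$, and cut each of the first $k$ sides into $\lceil a_j/a_k\rceil$ equal pieces. This divides $\Theta$ into $2^{O(k)}$ cells of squared diameter $O(k/n)$. By (1), the divergence between two sample distributions from the same cell is $O(k)$. So the mutual information between a uniformly distributed $\theta$ and the sample is $O(k)$.

The event $\theta\in C_T$ has probability at least $1-\delta$, and it would have probability at most $2^{-I}$ if $\theta$ and $T$ were independent. The data processing inequality gives $(1-\delta)I-1\le O(k)$. ∎

### 4.4. *Proof of Theorem 3*

*Necessity.* Take a uniformly consistent sequence with statistics $T_n$, and let $F_m$ be the closure of $\{P\mid b(P)\le\log m\}$. For both parts of the theorem it is enough to show that $\dim F_m\le m-1$.

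Let $n$ be so large that $\delta_n<1/(m+1)$, and consider the open sets
$$V_t:=\Bigl\{P\ \Big|\ P^n\{T_n=t\}>\frac1{m+1}\Bigr\}.$$
No point lies in more than $m$ of them. We have $V_t\subseteq C_{n,t}$, since the error probability at a point of $V_t\setminus C_{n,t}$ would exceed $\delta_n$.

The function $\max_tP^n\{T_n=t\}$ is continuous in $P$. On a dense subset of $F_m$ it is at least $(1-\delta_n)/m>1/(m+1)$. So the sets $V_t$ cover $F_m$. Their diameters tend to 0 as $n\to\infty$, and passing to finite subcovers proves the claim.

*Sufficiency.* A model that is compact in total variation has an estimator $\hat P_n$ that converges to $P$ in that metric, in probability, uniformly over $P\in\mathcal P$ [24].

Given a finite open cover of $\mathcal P$, choose $r>0$ such that every ball of radius $r$ lies in a member of the cover. Report the first member that contains the ball of radius $r$ about $\hat P_n$. The error probability of this rule tends to 0 uniformly. Passing to finer and finer covers slowly enough, and using the single region $\mathcal P$ for the first few $n$, we obtain a uniformly consistent sequence.

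For (a), use covers in which no point lies in more than $\dim\mathcal P+1$ sets.

For (b), let $\mathcal P=\bigcup_k\mathcal P_k$, with $\mathcal P_k$ closed and of dimension $d_k<\infty$. We build a cover of any prescribed fineness in stages. At stage $k$, the still uncovered part of $\mathcal P_k$ is compact, has dimension at most $d_k$, and is disjoint from $\mathcal P_1,\dots,\mathcal P_{k-1}$. Cover it by finitely many small closed subsets, with no point in more than $d_k+1$ of them. Then replace these by open neighborhoods so thin that this bound persists and $\mathcal P_1,\dots,\mathcal P_{k-1}$ are still avoided.

By compactness, finitely many stages cover $\mathcal P$. A point of $\mathcal P_k$ lies in at most $\sum_{i\le k}(d_i+1)$ of the sets, whatever the fineness of the cover. Hence $b(P)<\infty$ for every $P$. ∎
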